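# Beyond Distributive Subalgebras: When Path Consistency Implies Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path consistency is the standard tool for approximating the minimal network of a set of qualitative constraints. This paper studies the subalgebras, always assumed to contain the basic relations, over which it is exact. We consider calculi that are relation algebras and whose path consistent basic networks are consistent. For these, Long and Li showed that the distributive subalgebras are the Helly ones, and that they are exact. We extend their minimality theorem to a larger class, the predistributive subalgebras: such a subalgebra is exact if and only if it satisfies a weak Helly condition on four variables. This gives an exact subalgebra of RCC8 with 138 nonempty relations, whereas the largest distributive one has 64. We then determine all exact subalgebras of six standard calculi. In Point Algebra, Interval Algebra, Cardinal Relation Algebra, Rectangle Algebra and RCC5, they are the distributive ones. In RCC8 there are precisely two maximal ones, the convex subalgebra and the new one.

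**Keywords:** Qualitative Calculi; Distributive Subalgebra; Helly Property; Minimal Labelling Problem; Region Connection Calculus

## 1 Introduction

Qualitative spatial and temporal reasoning describes configurations by a finite set of binary relations, called a qualitative calculus. Familiar examples are Point Algebra (PA), Interval Algebra (IA), Cardinal Relation Algebra (CRA), Rectangle Algebra (RA), and the topological calculi RCC5 and RCC8. A constraint network labels each pair of variables with a set of basic relations. It is *minimal* if every basic relation in every label occurs in a solution.

Computing the equivalent minimal network is NP-hard in general. The path consistency algorithm approximates it in cubic time, and it is natural to ask when nothing is lost. A *subalgebra* is a class of relations that contains the basic relations and is closed under converse, intersection and weak composition. We call it *exact* if all path consistent networks over it are minimal.

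The convex relations of PA and IA [4] and of RCC8 [6] form exact subalgebras. Amaneddine and Condotta [1] found a second exact subalgebra in each of PA and IA. They also showed that there are no further maximal subalgebras of these calculi for the stronger property that path consistency implies global consistency. Li et al. [10] introduced distributive subalgebras, and found two maximal ones in RCC8, with 41 and 64 nonempty relations. Long and Li [12] then proved the general theorem: under two standard assumptions on the calculus, (1) and (2) below, a subalgebra is distributive if and only if it is Helly, and in that case it is exact.

As far as we know, every subalgebra of the six calculi previously shown to be exact is distributive. The recent account [7], where exact subclasses are called minimal, also takes its examples from [12].

This paper shows that distributivity is not necessary. Under the same two assumptions, we define predistributive subalgebras and a weak Helly condition, both of which can be checked from the composition table. Every distributive subalgebra has both properties. Our results are the following.

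- A predistributive subalgebra is exact if and only if it is weakly Helly (Theorem 3).
- RCC8 has an exact subalgebra $\mathcal G$ with 138 nonempty relations (Theorem 4). It contains all 64 relations of the larger distributive subalgebra.
- In each of the six calculi, *every* exact subalgebra is predistributive and weakly Helly, and it is either distributive or contained in $\mathcal G$ (Theorem 5). So our hypothesis cannot be weakened further in these calculi.

The proof of Theorem 3 builds on earlier ideas. Van Beek [3] showed that minimality in PA can be tested on four variables at a time (see also [8]). Shrinking labels while preserving path consistency is the method of Ligozat [11] and Renz [13], which Broxvall et al. [5] related to the independence of constraints. We combine these ideas with the theorem of Long and Li.

Section 2 fixes notation and states the known results that we use. Section 3 proves the general theorem and applies it to RCC8. Section 4 finds the maximal exact subalgebras. Section 5 discusses the limits of the results, and Section 6 concludes.

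## 2 Qualitative Calculi

A qualitative calculus $\mathcal M$ is a finite Boolean algebra of binary relations on a set, closed under converse, in which the identity $id$ is an atom. Its atoms are the *basic* relations. We identify a relation with the set of basic relations it contains, and write $\star$ for the universal relation. The weak composition $R\diamond S$ is the least member of $\mathcal M$ containing $R\circ S$. When counting relations we omit $\varnothing$.

### 2.1 Properties of Qualitative Calculi

As in [12], we assume throughout that

$$\mathcal M\text{ is a relation algebra under }\diamond,\ {}^{-1}\text{ and }id;\tag{1}$$

$$\text{path consistent basic networks over }\mathcal M\text{ have solutions.}\tag{2}$$

A *network* has a label $R_{xy}$ for all variables $x,y$, with $R_{xx}=id$ and $R_{yx}=R_{xy}^{-1}$. It is *path consistent* if $\varnothing\ne R_{xy}\subseteq R_{xz}\diamond R_{zy}$ for all $x,y,z$. A basic relation in $R_{xy}$ is *feasible* if it holds between $x$ and $y$ in some solution. The six calculi satisfy (1) and (2) [12].

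By (1), $\diamond$ is associative and obeys the cycle law

$$(R\diamond S)\cap Q\neq\varnothing\iff (R^{-1}\diamond Q)\cap S\ne\varnothing\iff (Q\diamond S^{-1})\cap R\neq\varnothing .$$

If $R\ne\varnothing$, then $id\subseteq R^{-1}\diamond R$, and so $S\subseteq R^{-1}\diamond R\diamond S$. Thus weak compositions of nonempty relations are nonempty. By the cycle law, $R\diamond\star=\star\diamond R=\star$ for $R\neq\varnothing$.

A *support* of the triangle $(x,y,z)$ is a triple $(\alpha,\beta,\gamma)\in R_{xy}\times R_{yz}\times R_{xz}$ with $\gamma\in\alpha\diamond\beta$. By the cycle law, a network with nonempty labels is path consistent if and only if, in each triangle of distinct variables, every member of each label occurs in a support. This holds in any triangle with $R_{xz}=R_{xy}\diamond R_{yz}$.

A subalgebra is *distributive* if $\diamond$ distributes on both sides over nonempty intersections of its members. It is *Helly* if any three pairwise intersecting members have a nonempty intersection. A network is *weakly globally consistent* if every consistent basic refinement of an induced subnetwork extends to one of the whole network.

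**Theorem 1 (Long and Li [12, Theorems 1 and 2]).** *Suppose $\mathcal M$ satisfies (1) and (2). A subalgebra is distributive if and only if it is Helly. Path consistent networks over such a subalgebra are weakly globally consistent and minimal, and in particular consistent.*

We call a subalgebra *4-exact* if all path consistent networks over it with four variables are minimal.

### 2.2 Point Algebra and Interval Algebra

PA has the basic relations $<,=,>$ on the real line. Let $\mathcal C_{\rm PA}$ consist of all PA relations except $\ne$, and let $\mathcal S_{\rm PA}$ consist of all except $\le$ and $\ge$.

IA has the thirteen basic relations $\mathsf{b,m,o,s,d,f,eq,fi,di,si,oi,mi,bi}$ between real intervals $x=[x^-,x^+]$ with $x^-<x^+$. For signs $\varepsilon,\eta\in\{-,+\}$ and a PA relation $\rho$, put

$$[\varepsilon,\rho,\eta]=\{(x,y):x^\varepsilon\,\rho\,y^\eta\}.$$

The intersections of such relations with all $\rho\in\mathcal C_{\rm PA}$ form $\mathcal C_{\rm IA}$, and those with all $\rho\in\mathcal S_{\rm PA}$ form $\mathcal S_{\rm IA}$ [1, 4]. These four classes are distributive subalgebras [12].

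### 2.3 RCC5 and RCC8

We abbreviate the RCC8 relations $TPP$ and $NTPP$ to $T$ and $N$, and put

$$DR=\{DC,EC\},\qquad PP=\{T,N\},$$

$$U=\{DC,EC,PO,T,N\},\qquad V=\{PO,T,N\},\qquad W=\{PO,T,T^{-1},EQ\}.$$

Omitting the identity $EQ$, the weak composition table is as follows (see [10]).

| $\diamond$ | $DC$ | $EC$ | $PO$ | $T$ | $N$ | $T^{-1}$ | $N^{-1}$ |
|---|---|---|---|---|---|---|---|
| $DC$ | $\star$ | $U$ | $U$ | $U$ | $U$ | $DC$ | $DC$ |
| $EC$ | $U^{-1}$ | $DR\cup W$ | $U$ | $EC\cup V$ | $V$ | $DR$ | $DC$ |
| $PO$ | $U^{-1}$ | $U^{-1}$ | $\star$ | $V$ | $V$ | $U^{-1}$ | $U^{-1}$ |
| $T$ | $DC$ | $DR$ | $U$ | $PP$ | $N$ | $DR\cup W$ | $U^{-1}$ |
| $N$ | $DC$ | $DC$ | $U$ | $N$ | $N$ | $U$ | $\star$ |
| $T^{-1}$ | $U^{-1}$ | $EC\cup V^{-1}$ | $V^{-1}$ | $W$ | $V$ | $PP^{-1}$ | $N^{-1}$ |
| $N^{-1}$ | $U^{-1}$ | $V^{-1}$ | $V^{-1}$ | $V^{-1}$ | $\star\setminus DR$ | $N^{-1}$ | $N^{-1}$ |

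We call $DR$, $PP$, $PP^{-1}$ and $\{EQ\}$ the *blocks*. Together with $PO$ they are the basic relations of RCC5.

The following subalgebras are distributive [10].

- The least subalgebra $\widehat{\mathcal B}_8$ of RCC8.
- The convex subalgebra $\mathcal D^8_{41}$ of RCC8. It consists of the subsets of blocks, the relations $\{T,EQ\}$ and $\{T,N,EQ\}$ and their converses, and the 27 relations $R$ that contain $PO$ and satisfy

$$\begin{gathered}DC\in R\Rightarrow EC\in R,\qquad N\in R\Rightarrow T\in R,\qquad N^{-1}\in R\Rightarrow T^{-1}\in R,\\ EQ\in R\iff \{T,T^{-1}\}\subseteq R.\end{gathered}\tag{3}$$

- The subalgebra $\mathcal D^5_{20}$ of RCC5. Its nonempty members are the basic relations and all relations containing $PO$.
- The subalgebra $\mathcal D^5_{14}$ of RCC5. Its nonempty members are the basic relations, $\{PP,EQ\}$ and its converse, and the relations $R\ni PO$ with $EQ\in R\iff\{PP,PP^{-1}\}\subseteq R$.

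### 2.4 Cardinal Relation Algebra and Rectangle Algebra

The product $\mathcal M_1\otimes\mathcal M_2$ is the calculus on the product of the two universes with basic relations $\alpha\otimes\beta$. Converse and weak composition of basic relations are computed in each coordinate, so (1) and (2) pass to products. We have $\mathrm{CRA}=\mathrm{PA}\otimes\mathrm{PA}$ and, on axis-parallel rectangles, $\mathrm{RA}=\mathrm{IA}\otimes\mathrm{IA}$.

For subalgebras, put $\mathcal S_1\otimes\mathcal S_2=\{R_1\otimes R_2:R_i\in\mathcal S_i\}$. A network over this class is a pair of independent networks, so the product is exact if both factors are. It is also distributive if both factors are.

## 3 Predistributive Subalgebras

Let $\mathcal D$ be a distributive subalgebra containing $\star$. The *hull* $\overline R$ of a relation $R$ is the least member of $\mathcal D$ containing $R$.

**Definition 1.** A *refinement* of $\mathcal D$ is a map $g$ from the nonempty members of $\mathcal D$ to the nonempty members of some distributive subalgebra, such that

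- $g(X)\subseteq X$ and $g(X^{-1})=g(X)^{-1}$ for all $X$;
- applying $g$ to the labels of a path consistent three-variable network over $\mathcal D$ gives a path consistent network.

A subalgebra $\mathcal S$ is *predistributive over $\mathcal D$* if $\mathcal D$ has a refinement $g$ such that, for all $R\in\mathcal S$ and $Y\in\mathcal D$,

$$Y\subseteq\overline R\ \text{ and }\ Y\cap R\ne\varnothing\quad\Longrightarrow\quad g(Y)\subseteq R.\tag{4}$$

It is *predistributive* if this holds for some $\mathcal D$.

Thus $R$ may omit some basic relations of its hull, provided that $g$ avoids them whenever they can be avoided. A distributive subalgebra $\mathcal S$ is predistributive: the subalgebra $\mathcal D=\mathcal S\cup\{\star\}$ is still Helly, and we can take $g(X)=X$.

### 3.1 Distributive Subalgebras Are Weakly Helly

Fix variables $u,v$ of a network and a basic relation $\alpha\in R_{uv}$. A path from $x$ to $y$ can traverse $\alpha$ in either direction, which gives the two relations

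$$A_{xy}=R_{xu}\diamond\alpha\diamond R_{vy},\qquad B_{xy}=R_{xv}\diamond\alpha^{-1}\diamond R_{uy}.$$

Every solution that realises $\alpha$ satisfies both. So if $\alpha$ is feasible, then for all $x,y$,

$$R_{xy}\cap A_{xy}\cap B_{xy}\ne\varnothing.\tag{5}$$

**Lemma 1.** *In a path consistent network, $R_{xy}$, $A_{xy}$ and $B_{xy}$ intersect pairwise.*

*Proof.* We have $\alpha\in R_{ux}\diamond R_{xy}\diamond R_{yv}$, and two applications of the cycle law give $R_{xy}\cap A_{xy}\ne\varnothing$. Exchanging $u$ and $v$ gives $R_{xy}\cap B_{xy}\neq\varnothing$. By path consistency and the cycle law, $R_{xu}\cap(R_{xv}\diamond\alpha^{-1})$ and $(\alpha\diamond R_{vy})\cap R_{uy}$ are nonempty. Their weak composition is a nonempty subset of $A_{xy}\cap B_{xy}$. ∎

**Definition 2.** A subalgebra is *weakly Helly* if (5) holds for every path consistent network over it on four variables $u,v,x,y$ and every $\alpha\in R_{uv}$.

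This asks for the Helly condition only on the triples of Lemma 1. In particular, distributive subalgebras are weakly Helly.

If $\mathcal S$ is weakly Helly, then (5) holds for any variables $u,v,x,y$ of any path consistent network over $\mathcal S$. They need not be distinct, because duplicating a variable preserves path consistency.

### 3.2 When Path Consistency Implies Minimality

Over a distributive subalgebra, the effect of fixing one label can be written down at once. The formula is analogous to the update of shortest paths after an edge is inserted; see also the use of paths in [10].

**Lemma 2.** *Let $\{R_{xy}\}$ be a path consistent network over a distributive subalgebra $\mathcal D$, and let $\alpha\in R_{uv}$. Then the labels $Y_{xy}=R_{xy}\cap A_{xy}\cap B_{xy}$ form a path consistent network over $\mathcal D$ with $Y_{uv}=\{\alpha\}$.*

*Proof.* The labels are nonempty by Lemma 1 and Theorem 1. We have $Y_{yx}=Y_{xy}^{-1}$, $Y_{xx}\subseteq id$ and $Y_{uv}\subseteq A_{uv}=\{\alpha\}$.

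By distributivity, $Y_{xz}\diamond Y_{zy}$ is an intersection of nine weak compositions. We show that each contains $Y_{xy}$. Path consistency gives

$$R_{xz}\diamond R_{zy}\supseteq R_{xy},\qquad R_{xz}\diamond A_{zy}\supseteq A_{xy},\qquad A_{xz}\diamond R_{zy}\supseteq A_{xy}.$$

Since $\alpha^{-1}\in R_{vz}\diamond R_{zu}$, $id\in R_{vz}\diamond R_{zv}$ and $id\in\alpha\diamond\alpha^{-1}$, we also have

$$\begin{aligned}A_{xz}\diamond A_{zy}&\supseteq R_{xu}\diamond\alpha\diamond\alpha^{-1}\diamond\alpha\diamond R_{vy}\supseteq A_{xy},\\ A_{xz}\diamond B_{zy}&\supseteq R_{xu}\diamond\alpha\diamond\alpha^{-1}\diamond R_{uy}\supseteq R_{xy}.\end{aligned}$$

The other four cases follow by exchanging $u$ with $v$ and $\alpha$ with $\alpha^{-1}$. ∎

**Theorem 2.** *Suppose $\mathcal M$ satisfies (1) and (2), and $\mathcal S$ is predistributive over $\mathcal D$. In a path consistent network over $\mathcal S$, a basic relation $\alpha\in R_{uv}$ is feasible if and only if (5) holds for all $x,y$ with $R_{xy}\notin\mathcal D$.*

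*Proof.* Necessity was noted above. For sufficiency, observe that $\overline{R_{xz}}\diamond\overline{R_{zy}}$ belongs to $\mathcal D$ and contains $R_{xy}$, so it contains $\overline{R_{xy}}$. The hulls therefore form a path consistent network over $\mathcal D$. Apply Lemma 2 to this network and $\alpha$, and let $\{Y_{xy}\}$ be the result.

We have $Y_{xy}\subseteq\overline{R_{xy}}$, and we claim that $Y_{xy}$ meets $R_{xy}$. If $R_{xy}\in\mathcal D$, then $\varnothing\ne Y_{xy}\subseteq R_{xy}$. Otherwise $Y_{xy}$ contains the intersection (5) formed in the original network, which is a nonempty subset of $R_{xy}$.

By (4), $g(Y_{xy})\subseteq R_{xy}$ for all $x,y$. The network $\{g(Y_{xy})\}$ is path consistent and lies over a distributive subalgebra, so it has a solution by Theorem 1. This is a solution of the original network, and it realises $g(Y_{uv})=\{\alpha\}$. ∎

Our extension of the minimality theorem of Long and Li follows.

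**Theorem 3.** *Suppose $\mathcal M$ satisfies (1) and (2). For a predistributive subalgebra $\mathcal S$, the following are equivalent:*

1. *$\mathcal S$ is exact;*
2. *$\mathcal S$ is 4-exact;*
3. *$\mathcal S$ is weakly Helly.*

*Proof.* The first statement implies the second. The second implies the third because feasible relations satisfy (5). The third implies the first by Theorem 2. ∎

For any fixed predistributive subalgebra, Theorem 2 computes the minimal network on $n$ variables in time $O(n^3+mn^2)$. Here $m$ is the number of labels outside $\mathcal D$ after path consistency has been enforced.

**Example.** PA is predistributive over $\mathcal C_{\rm PA}$. Let $g$ delete $=$ from every relation other than $\{=\}$, so that its values lie in $\mathcal S_{\rm PA}$. Condition (4) is clear. If a path consistent triangle over $\mathcal C_{\rm PA}$ has a label $\{=\}$, the other two labels agree, and $g$ preserves path consistency. Otherwise the labels describe a partial order, and $g$ gives the minimal network of its linear extensions. In this case Theorem 2 is van Beek's result [3, 8].

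### 3.3 An Exact Subalgebra of RCC8 with 138 Relations

Define

$$\mathcal G=\{R\in\mathrm{RCC8}: PO\in R,\text{ or }R\text{ is contained in a block}\}.$$

This class has $128+3+3+3+1=138$ nonempty members. It is not Helly, as it contains $\{DC,EC\}$, $\{EC,PO\}$ and $\{DC,PO\}$.

We read two facts from the composition table.

- **(F1)** $PO\in PO\diamond\beta$ and $PO\in\beta\diamond PO$ for every basic $\beta$.
- **(F2)** For blocks $F,F'$, either $F\diamond F'$ lies in a block, or $PO\in\beta\diamond\beta'$ for all $\beta\in F$ and $\beta'\in F'$.

The first alternative of (F2) occurs when a block is $\{EQ\}$, and for the pairs $(PP,PP)$, $(PP^{-1},PP^{-1})$, $(PP,DR)$ and $(DR,PP^{-1})$.

These facts show that $\mathcal G$ is closed under $\diamond$. It is clearly closed under converse and intersection. So it is a subalgebra, and $\widehat{\mathcal B}_8\subseteq\mathcal G$. The subsets of blocks all lie in $\widehat{\mathcal B}_8$, since $DR=T\diamond EC$ and $PP=T\diamond T$.

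**Lemma 3.** *$\mathcal G$ is predistributive over $\widehat{\mathcal B}_8$.*

*Proof.* Put $g(X)=PO$ if $PO\in X$, and $g(X)=X$ if $X$ is basic. The remaining values are $g(DR)=DC$, $g(PP)=N$ and $g(PP^{-1})=N^{-1}$.

Consider a path consistent triangle with labels $X=R_{xy}$, $Y=R_{yz}$, $Z=R_{xz}$. We must show that $g(Z)\in g(X)\diamond g(Y)$. This is clear if a label is $\{EQ\}$, because the other two then agree. It also holds if all three values of $g$ lie in $\{DC,EC,PO\}$. In the remaining case no label is $\{EQ\}$, and we can name the variables so that $X\subseteq PP$.

- Suppose $Y\subseteq PP$. Then $Z\subseteq PP$. If $N\in Z$, then $g(Z)=N\in g(X)\diamond g(Y)$. Otherwise the only possible support is $(T,T,T)$, so the triangle is already basic.
- Suppose $Y\subseteq DR$. Then $Z\subseteq DR$. If $DC\in Z$, then $g(Z)=DC\in g(X)\diamond g(Y)$. Otherwise the only possible support is $(T,EC,EC)$, and again the triangle is basic.
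- Suppose $PO\in Y$. Then $g(X)\diamond g(Y)=U$, which contains $g(Z)$ unless $Z\subseteq PP^{-1}$. The latter would give $Y\subseteq X^{-1}\diamond Z\subseteq PP^{-1}$, a contradiction.
- Suppose $Y\subseteq PP^{-1}$. Then $g(X)\diamond g(Y)\supseteq\{DC,EC,PO\}$, so we are done unless $Z$ lies in $PP$ or $PP^{-1}$. In that event the variables form a chain, and the first case applies after renaming.

Thus $g$ is a refinement. Condition (4) is automatic for $R\in\widehat{\mathcal B}_8$, so assume $PO\in R$. Then (4) is clear if $PO\in Y$ or $Y$ is basic. Otherwise $g(Y)$ is one of $DC,N,N^{-1}$, and it lies in $\overline R$. The complement of each of these belongs to $\widehat{\mathcal B}_8$, because

$$\star\setminus\{DC\}=T^{-1}\diamond EC\diamond T,\qquad \star\setminus\{N\}=EC\diamond DR.$$

So each of them lies in $\overline R$ only if it lies in $R$. ∎

**Theorem 4.** *Every path consistent network over $\mathcal G$ is minimal. In particular, $\mathcal G$ is weakly Helly, and minimal networks over $\mathcal G$ can be computed in cubic time.*

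*Proof.* By Theorem 2 and Lemma 3, it suffices to prove (5) when $PO\in R_{xy}$. If $PO$ belongs to both $A_{xy}$ and $B_{xy}$, we are done. By symmetry, suppose $PO\notin A_{xy}$.

By (F1) and (F2), the relations $R_{xu}\diamond\alpha$ and $R_{vy}$ lie in blocks $F$ and $F'$ with $PO\notin F\diamond F'$. By the cycle law, $R_{xv}$ meets $R_{xu}\diamond\alpha$. If $PO\notin R_{xv}$, then $R_{xv}\subseteq F$, and so $R_{xy}\subseteq R_{xv}\diamond R_{vy}\subseteq F\diamond F'$. This contradicts $PO\in R_{xy}$. Hence $PO\in R_{xv}$.

The same argument with the factors $R_{xu}$ and $\alpha\diamond R_{vy}$ gives $PO\in R_{uy}$. Therefore

$$B_{xy}\supseteq PO\diamond\alpha^{-1}\diamond PO\supseteq PO\diamond PO=\star .$$

Now (5) reduces to $R_{xy}\cap A_{xy}\ne\varnothing$, which holds by Lemma 1. So $\mathcal G$ is exact, and it is weakly Helly by Theorem 3. ∎

## 4 Maximal Exact Subalgebras

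We now show that the six calculi have no other exact subalgebras. Predistributivity is not assumed in this section.

**Theorem 5.** *Let $\mathcal M$ be one of PA, IA, CRA, RA, RCC5 and RCC8. For a subalgebra $\mathcal S$ of $\mathcal M$, the following are equivalent:*

1. *$\mathcal S$ is exact;*
2. *$\mathcal S$ is 4-exact;*
3. *$\mathcal S$ is distributive, or $\mathcal M$ is RCC8 and $\mathcal S\subseteq\mathcal G$;*
4. *$\mathcal S$ is predistributive and weakly Helly.*

*The maximal exact subalgebras of RCC8 are $\mathcal D^8_{41}$ and $\mathcal G$.*

Being distributive, predistributive or weakly Helly passes to smaller subalgebras. Section 3 therefore gives $3\Rightarrow4\Rightarrow1$, and $1\Rightarrow2$ is trivial. We prove $2\Rightarrow3$ for each calculus in turn.

### 4.1 Maximal Exact Subalgebras of RCC5 and RCC8

**Lemma 4.** *Let $\mathcal S$ be a 4-exact subalgebra of RCC8.*

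- *(a) $\{DC,N\}\notin\mathcal S$.*
- *(b) No $R\in\mathcal S$ with $R\subseteq PP\cup PP^{-1}$ meets both $PP$ and $PP^{-1}$.*
- *(c) $\{N,EQ\}\notin\mathcal S$.*
- *(d) If $\{T,EQ\}\in\mathcal S$, then $\mathcal S$ contains none of $\{PO,EQ\}$, $\{PO,T,T^{-1}\}$, $\{DC,PO\}$ and $\{N,PO\}$.*

*Proof.* For each possible violation we give a path consistent network over $\mathcal S$ on $u,v,x,y$ that is not minimal. Besides entries of the composition table, we use the members $\{DC,EC,PO\}=U\cap U^{-1}$, $\{PO,T\}=V\cap W$ and $\{EC,PO\}=(EC\diamond T)\cap U^{-1}$ of $\widehat{\mathcal B}_8$. In a list of supports, $\theta$ ranges over all basic relations that keep the triple inside the labels.

*Network 1, for (a).* Put

$$R_{uv}=R_{xv}=R_{vy}=\{DC,N\},\quad R_{xu}=PO,\quad R_{uy}=V,\quad R_{xy}=\{DC,EC,PO\}.$$

Path consistency is shown by these supports:

- $(x,u,v)$: $(PO,DC,DC)$, $(PO,N,N)$;
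- $(u,v,y)$: $(DC,DC,\theta)$, $(N,N,N)$;
- $(x,u,y)$: $(PO,PO,\theta)$, $(PO,\theta,PO)$;
- $(x,v,y)$: $(DC,DC,\theta)$, $(N,DC,DC)$, $(DC,N,DC)$.

Both $x$ and $y$ overlap $u$. If $u\,N\,v$, then both overlap $v$, so $x\,N\,v$ and $v\,N\,y$. This gives $x\,N\,y$, which $R_{xy}$ forbids. Thus $N\in R_{uv}$ is not feasible.

*Network 2, for (b).* Here $R\diamond PO=PO\diamond R=\star\setminus\{EQ\}$, and the same holds for $R^{-1}$. Put

$$R_{xu}=R_{vy}=R_{xy}=R,\quad R_{xv}=R_{uy}=PO,\quad R_{uv}=\star\setminus\{EQ\}.$$

In both triangles containing $u$ and $v$, the label $R_{uv}$ is the weak composition of the other two. The triangles $(x,u,y)$ and $(x,v,y)$ have the supports $(\theta,PO,\theta)$ and $(PO,\theta,\theta)$, respectively.

Suppose $u\,DC\,v$. As $x$ overlaps $v$, it is not a part of $u$, so $u\subset x$. Similarly $v\subset y$. Now $x\subset y$ contradicts $u\,PO\,y$, and $y\subset x$ contradicts $x\,PO\,v$. Thus $DC\in R_{uv}$ is not feasible.

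*Network 3, for (c) and the first relation in (d).* Let $(p,E)$ be $(N,W)$ in the former case and $(T,\{PO,EQ\})$ in the latter. Put

$$R_{xu}=R_{vy}=\{p,EQ\},\quad R_{uv}=R_{xv}=R_{uy}=E,\quad R_{xy}=(E\setminus\{EQ\})\cup\{p\}.$$

The last label is $T^{-1}\diamond\{N,EQ\}$ or $\{PO,T\}$, respectively, so it lies in $\mathcal S$. We have these supports:

- $(x,u,v)$: $(EQ,\theta,\theta)$, $(p,PO,PO)$;
- $(u,v,y)$: $(\theta,EQ,\theta)$, $(PO,p,PO)$;
- $(x,u,y)$: $(EQ,\theta,\theta)$, $(p,EQ,p)$;
- $(x,v,y)$: $(\theta,EQ,\theta)$, $(EQ,p,p)$.

Since $p\notin E$, the equality $u=v$ forces $x=u=y$, which $R_{xy}$ forbids.

In the last two networks, $R_{ux}=R_{xv}=R_{uv}=\{T,EQ\}$. This triangle has the supports $(EQ,EQ,EQ)$ and $(T,T,T)$, and $u=v$ forces $x=u$.

*Network 4, for the second relation in (d).* Put $R_{uy}=R_{yv}=\{T,EQ\}$ and $R_{xy}=\{PO,T,T^{-1}\}$. The triangle $(u,y,v)$ is a copy of $(u,x,v)$. The other two have these supports:

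- $(u,x,y)$: $(EQ,T,T)$, $(T,T^{-1},EQ)$, $(T,PO,T)$;
- $(x,y,v)$: $(T,EQ,T)$, $(T^{-1},T,EQ)$, $(PO,T,T)$.

Again $u=v$ forces $x=y$, which is forbidden.

*Network 5, for the last two relations in (d).* Let $(\beta,\gamma)$ be $(DC,EC)$ or $(N,T)$. Put $R_{xy}=\{\beta,PO\}$, $R_{uy}=\{\beta,\gamma\}$ and $R_{vy}=\{\gamma,PO\}$. We have these supports:

- $(u,x,y)$: $(EQ,\beta,\beta)$, $(T,PO,\gamma)$;
- $(x,v,y)$: $(EQ,PO,PO)$, $(T,\gamma,\beta)$;
- $(u,v,y)$: $(EQ,\gamma,\gamma)$, $(T,PO,\beta)$.

As $R_{xy}\cap R_{uy}\cap R_{vy}=\varnothing$, no solution has $u=v$. ∎

**Proposition 1.** *A 4-exact subalgebra of RCC8 is contained in $\mathcal G$ or in $\mathcal D^8_{41}$. A 4-exact subalgebra of RCC5 is contained in $\mathcal D^5_{20}$ or in $\mathcal D^5_{14}$.*

*Proof.* Let $\mathcal S\not\subseteq\mathcal G$ be a 4-exact subalgebra of RCC8, and take any $R\in\mathcal S\setminus\mathcal G$. Then $PO\notin R$, and $R$ meets at least two blocks.

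Suppose $R$ meets $DR$. After taking the converse if necessary, either $R$ meets $PP$, or $R\subseteq DR\cup\{EQ\}$. In the first case $N\diamond(R\cap U)=\{DC,N\}$, and in the second $N\diamond R=\{DC,N\}$. Both contradict (a). So $R$ misses $DR$.

If $R$ meets both $PP$ and $PP^{-1}$, then $R\cap(R\diamond PO)=R\setminus\{EQ\}$ contradicts (b). In view of (c), $R$ is therefore $\{T,EQ\}$ or $\{T,N,EQ\}$, up to converse. It follows that all members of $\mathcal S$ without $PO$ lie in $\mathcal D^8_{41}$. Intersecting with $W$ also gives $\{T,EQ\}\in\mathcal S$, so (d) applies.

Now let $Q\in\mathcal S$ contain $PO$. If $Q$ violates one of the first three conditions of (3), then $Q\cap U\cap U^{-1}=\{DC,PO\}$, or one of $Q\cap V$ and $Q^{-1}\cap V$ is $\{N,PO\}$. If it violates the last, then $Q\cap Q^{-1}\cap W$ is $\{PO,EQ\}$ or $\{PO,T,T^{-1}\}$. All of these are excluded by (d). Hence $\mathcal S\subseteq\mathcal D^8_{41}$.

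For RCC5, replace $DC,EC$ by $DR$ and $T,N$ by $PP$ throughout. This sends supports to supports, and sends $U,V,W$ to weak compositions of basic RCC5 relations. The infeasibility arguments in Networks 1, 2, 3 (with $p=T$) and 4 use only parthood and overlap. So a 4-exact subalgebra of RCC5 contains neither $\{DR,PP\}$ nor $\{PP,PP^{-1}\}$. If it contains $\{PP,EQ\}$, then it contains neither $\{PO,EQ\}$ nor $\{PO,PP,PP^{-1}\}$.

The argument above now shows that any member outside $\mathcal D^5_{20}$ is $\{PP,EQ\}$ or its converse. If there is such a member, then considering $Q\cap Q^{-1}\cap W$ shows that every member $Q\ni PO$ lies in $\mathcal D^5_{14}$. ∎

The subalgebras $\mathcal G$ and $\mathcal D^8_{41}$ are exact, and neither contains the other. They are therefore the maximal exact subalgebras of RCC8. The distributive subalgebra with 64 relations from [10] is exact and too large to lie in $\mathcal D^8_{41}$, so it lies in $\mathcal G$.

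### 4.2 Exact Subalgebras of Products

The next lemma reduces CRA and RA to PA and IA. Its network regroups four coordinates into pairs in two ways, a device also used in [2, Proposition 24].

**Lemma 5.** *Suppose that $\mathcal M_1,\mathcal M_2$ satisfy (1) and (2), and that in each of them $\star$ is the weak composition of two basic relations. Then every 4-exact subalgebra $\mathcal S$ of $\mathcal M_1\otimes\mathcal M_2$ is contained in $\mathcal S_1\otimes\mathcal S_2$ for some 4-exact subalgebras $\mathcal S_i$ of $\mathcal M_i$.*

*Proof.* By hypothesis, $\mathcal S$ contains $\star\otimes id$ and $id\otimes\star$. Let $R\in\mathcal S$ be nonempty, with projections $R_1,R_2$. Then

$$R_1\otimes id=(R\diamond(id\otimes\star))\cap(\star\otimes id)\in\mathcal S,$$

and likewise $id\otimes R_2\in\mathcal S$. Consider the network

$$R_{xy}=R,\quad R_{xu}=R_{vy}=id\otimes R_2,\quad R_{xv}=R_{uy}=R_1\otimes id,\quad R_{uv}=R_1\otimes R_2^{-1}.\tag{6}$$

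We have $R_{uv}=R_{ux}\diamond R_{xv}=R_{uy}\diamond R_{yv}$. For each $\beta\otimes\gamma\in R$, the triangles $(x,u,y)$ and $(x,v,y)$ have the respective supports

$$(id\otimes\gamma,\ \beta\otimes id,\ \beta\otimes\gamma)\qquad\text{and}\qquad(\beta\otimes id,\ id\otimes\gamma,\ \beta\otimes\gamma).$$

So (6) is a path consistent network over $\mathcal S$.

In every solution, $u=(x_1,y_2)$ and $v=(y_1,x_2)$. For $\beta\in R_1$ and $\gamma\in R_2$, a solution that realises $\beta\otimes\gamma^{-1}$ on $(u,v)$ therefore realises $\beta\otimes\gamma$ on $(x,y)$. Since (6) is minimal, $R=R_1\otimes R_2$.

Put $\mathcal S_1=\{X:X\otimes id\in\mathcal S\}$, and define $\mathcal S_2$ symmetrically. These are subalgebras with $\mathcal S\subseteq\mathcal S_1\otimes\mathcal S_2$. They are 4-exact, because replacing each label $X$ by $X\otimes id$, or by $id\otimes X$, changes neither path consistency nor minimality. ∎

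The hypothesis on $\star$ holds in PA, IA, RCC5 and RCC8, where $\star$ is ${<}\diamond{>}$, $\mathsf b\diamond\mathsf{bi}$ or $PO\diamond PO$. It also passes to products.

### 4.3 Maximal Exact Subalgebras of PA and IA

For PA we use the well-known network (see [3, 4])

$$u\le x\le v,\qquad u\le y\le v,\qquad u\le v,\qquad x\ne y.\tag{7}$$

It is path consistent, but $u=v$ is not feasible. So a 4-exact subalgebra of PA cannot contain both $\le$ and $\neq$, and it lies in $\mathcal C_{\rm PA}$ or $\mathcal S_{\rm PA}$.

**Proposition 2.** *A 4-exact subalgebra $\mathcal S$ of IA is contained in $\mathcal C_{\rm IA}$ or in $\mathcal S_{\rm IA}$.*

*Proof.* Let $\pi_{\varepsilon\eta}(R)$ be the set of basic PA relations that hold between $x^\varepsilon$ and $y^\eta$ for some $(x,y)\in R$. Let $\mathcal P$ be the set of all these projections of nonempty members of $\mathcal S$. It contains the basic PA relations and is closed under converse.

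The four relations $[\varepsilon,=,\eta]$ are $\mathsf m$, $\mathsf{mi}$, $\mathsf s\diamond\mathsf{si}$ and $\mathsf f\diamond\mathsf{fi}$, so they lie in $\mathcal S$. In IA, weak composition is ordinary composition. Moreover, an increasing affine map takes any pair of reals to any other pair in the same order. Hence

$$[\varepsilon',=,\varepsilon]\diamond R\diamond[\eta,=,\eta']=[\varepsilon',\pi_{\varepsilon\eta}(R),\eta'].$$

It follows that $[\varepsilon,\rho,\eta]\in\mathcal S$ for all $\rho\in\mathcal P$ and all signs $\varepsilon,\eta$.

Let $\Omega=[-,<,+]\cap[+,>,-]$, which consists of all basic relations except $\mathsf{b,m,mi,bi}$. Write

$$\langle\rho,\sigma\rangle=\Omega\cap[-,\rho,-]\cap[+,\sigma,+].$$

The nine basic relations in $\Omega$ are those with $\rho$ and $\sigma$ basic. In particular, $\mathsf o=\langle<,<\rangle$, $\mathsf{oi}=\langle>,>\rangle$, $\mathsf d=\langle>,<\rangle$ and $\mathsf{di}=\langle<,>\rangle$.

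*Step 1. If $R\in\mathcal S$ and $\varnothing\neq R\subseteq\Omega$, then $R=\langle\pi_{--}(R),\pi_{++}(R)\rangle$.*

Form network (6) with $\langle\cdot,\cdot\rangle$ in place of $\otimes$. Its labels lie in $\mathcal S$. The intervals with $0$ in their interior form a copy of CRA, with the two endpoints as coordinates. So supports in CRA are supports in IA, and the network is path consistent. Every solution has $u=[x^-,y^+]$ and $v=[y^-,x^+]$, and the claim follows as in Lemma 5.

Applying Step 1 to $Q\cap\Omega$, we obtain

$$Q\in\mathcal S\text{ and }\mathsf o,\mathsf{oi}\in Q\quad\Longrightarrow\quad\mathsf d,\mathsf{di}\in Q.\tag{8}$$

*Step 2. If $R\in\mathcal S$ meets $\{\mathsf b,\mathsf m\}$ and is not contained in it, then $\mathsf o\in R$.*

Suppose $\mathsf o\notin R$. If $R$ meets $\{\mathsf s,\mathsf d\}$, put $Q=(R\cap[+,<,+])\diamond\mathsf{oi}$. The first factor is $R\cap\{\mathsf{b,m,s,d}\}$, and

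$$\begin{aligned}\mathsf b\diamond\mathsf{oi}&=\{\mathsf{b,m,o,s,d}\},&\mathsf m\diamond\mathsf{oi}&=\{\mathsf{o,s,d}\},\\ \mathsf s\diamond\mathsf{oi}&=\{\mathsf{d,f,oi}\},&\mathsf d\diamond\mathsf{oi}&=\{\mathsf{d,f,oi,mi,bi}\}.\end{aligned}$$

So $Q$ contains $\mathsf o$ and $\mathsf{oi}$ but not $\mathsf{di}$, contrary to (8).

Otherwise $R$ misses $\{\mathsf{o,s,d}\}$. Then $x^+$ is never interior to $y$ for $(x,y)\in R$, while both $x^+\le y^-$ and $x^+\ge y^+$ occur. Put $Q=([-,<,+]\cap[+,>,+])\diamond R$. Thus $(z,y)\in Q$ if and only if $z^-<x^+<z^+$ for some $x$ with $(x,y)\in R$. This rules out $\mathsf d$. When $x^+\le y^-$, we can choose $z^+$ interior to $y$, which gives $\mathsf o\in Q$. When $x^+\geq y^+$, we can choose $z^-$ interior to $y$, which gives $\mathsf{oi}\in Q$. This again contradicts (8).

*Step 3. Every nonempty $R\in\mathcal S$ equals $R'=\bigcap_{\varepsilon,\eta}[\varepsilon,\pi_{\varepsilon\eta}(R),\eta]$.*

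Clearly $R\subseteq R'$. Each of $\mathsf{b,m,mi,bi}$ is determined by a single comparison of endpoints, so $R$ and $R'$ agree outside $\Omega$. If $R$ lies in $\{\mathsf{b,m}\}$ or in $\{\mathsf{mi,bi}\}$, then so does $R'$, and we are done.

Otherwise, apply Step 2 to $R$ and $R^{-1}$. If $R$ meets $\{\mathsf{b,m}\}$ it contains $\mathsf o$, and if it meets $\{\mathsf{mi,bi}\}$ it contains $\mathsf{oi}$. Hence $R\cap\Omega$ has the same projections $\pi_{--}$ and $\pi_{++}$ as $R$. Step 1 gives $R'\cap\Omega\subseteq R$.

*Step 4. $\mathcal P$ does not contain both $\le$ and $\ne$.*

If it did, we could impose (7) on the left endpoints of four intervals. The resulting network over $\mathcal S$ would be path consistent, and $\mathsf{eq}\in R_{uv}$ would not be feasible.

Thus $\mathcal P\subseteq\mathcal C_{\rm PA}$ or $\mathcal P\subseteq\mathcal S_{\rm PA}$, and Step 3 finishes the proof. ∎

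So the 4-exact subalgebras of PA and IA are distributive. By Lemma 5, so are those of CRA and RA. Together with Proposition 1, this completes the proof of Theorem 5.

Repeated use of Lemma 5 also gives the following.

**Corollary 1.** *A product of $d$ calculi, each one of PA, IA, RCC5 and RCC8, has exactly $2^d$ maximal exact subalgebras. They are the products of the maximal exact subalgebras of the factors.*

## 5 Further Discussion

### 5.1 Minimality and Weak Global Consistency

Theorem 1 gives both minimality and weak global consistency. We have weakened its hypothesis only for minimality, because it cannot be weakened for the other conclusion. For PA and IA this follows from [1], and [9] has a finite-domain analogue.

**Proposition 3.** *Suppose $\mathcal M$ satisfies (1) and (2). If all path consistent networks over a subalgebra $\mathcal S$ are weakly globally consistent, then $\mathcal S$ is distributive.*

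*Proof.* Let $Q_1,Q_2,Q_3\in\mathcal S$ intersect pairwise. Put $R_{x_iy}=Q_i$, and $R_{x_ix_j}=Q_i\diamond Q_j^{-1}$ for $i\neq j$. This network is path consistent, since $id\in Q_k^{-1}\diamond Q_k$. Each $R_{x_ix_j}$ contains $id$, so the choice $x_1=x_2=x_3$ extends to $y$. Hence $Q_1\cap Q_2\cap Q_3\ne\varnothing$, and Theorem 1 applies. ∎

In particular, some path consistent networks over $\mathcal G$ are not weakly globally consistent, although all are minimal.

### 5.2 The Role of Predistributivity

The weak Helly condition alone does not imply exactness. Consider the finite complete graphs with edge colours $r,b,w$ that have no $r$-triangle and no $b$-triangle. They amalgamate using $w$, and their Fraïssé limit gives a calculus satisfying (1) and (2).

Let $\mathcal S$ consist of $\{id\}$ and all relations that omit $id$ or contain $w$. It is a subalgebra, since the weak composition of two colours contains $w$. Six variables with all labels $\{r,b\}$ form a path consistent network, which has no solution by Ramsey's theorem.

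Nevertheless (5) always holds over $\mathcal S$. If $R_{xu}=\{id\}$, then $B_{xy}=R_{uv}\diamond\alpha^{-1}\diamond R_{xy}\supseteq R_{xy}$, and Lemma 1 applies. The labels $R_{xv},R_{uy},R_{vy}$ are treated symmetrically, and Lemma 1 also covers $R_{xy}=\{id\}$. Assume that none of these five labels is $\{id\}$. If $A_{xy}$ and $B_{xy}$ contain all three colours, then (5) is clear. If, say, $A_{xy}$ misses a colour, then $\alpha=id$ and $R_{xu}=R_{vy}=\{c\}$ with $c\in\{r,b\}$. Then $c$ lies in both $R_{xv}$ and $R_{uy}$, so $B_{xy}\supseteq A_{xy}$, and Lemma 1 applies again.

### 5.3 Relation with Classical CSPs

Barto et al. [2] study minimality under the name sensitivity. For a finite idempotent algebra $\mathbf A$, they prove that all $(2,3)$-consistent instances over $\mathbf A^2$ are sensitive if and only if those on four variables are. This holds if and only if $\mathbf A$ has a 4-ary near unanimity term. They also give a local version for infinite idempotent algebras.

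In their setting a variable can hold a pair of values, and individual elements can be named by constraints. Networks over a subalgebra of a qualitative calculus offer neither possibility, so their equivalence does not directly apply here. It does exhibit the same gap between minimality and global consistency.

## 6 Conclusion

For calculi satisfying (1) and (2), we extended the minimality theorem of Long and Li from distributive subalgebras to predistributive, weakly Helly ones. In PA, IA, CRA, RA, RCC5 and RCC8, this accounts for every exact subalgebra containing the basic relations. The largest exact subalgebra of RCC8 has 138 nonempty relations, against 64 for the largest distributive one. We have not characterised exactness in arbitrary calculi, nor for subclasses that omit some basic relations.
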